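# On-Policy Memory and Calibration Determine When Dense Rewards Make Greedy Policies Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward is *potentially dense* when no potential-based shaping improves its one-step greedy policy. Malegaonkar, Patil, and Christensen (2026) proved that this greedy policy is optimal in a POMDP if the reward is also *structurally dense*, which requires every reward machine reproducing the return to be perfect. We replace structural density by two conditions on the single machine in use. *On-policy perfection* compares only histories that one deterministic controller can generate. *Calibration* asks the one-step reward to price correctly the deviations that no potential can detect. Together they are strictly weaker than perfection, and they suffice in every finite discounted POMDP. For episodic machines they are also necessary: if either fails, some reward on the machine is potentially dense and has a suboptimal greedy policy. Machines satisfying both can be exponentially smaller than every perfect machine. For machines that keep time, we then drop both conditions and bound the greedy policy's loss, with an optimal term for imperfect memory. Finally, deciding whether potential density certifies optimality on a given machine is coNP-complete for episodic machines and undecidable in general, so no decidable characterization covers all machines.

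## 1 Introduction

A reward machine gives a partially observing agent a finite memory and a one-step reward. The cheapest way to use both is to act greedily on that reward. Malegaonkar, Patil, and Christensen (2026), henceforth MPC, ask when this is optimal. Their Theorem 1 assumes potential density, under which shaping cannot improve the greedy policy, and structural density, under which every machine reproducing the return makes the process Markov.

Structural density constrains even the machines that the agent never uses. MPC show that it fails in two of their three environments, and we show that it fails in their abstraction of the third. Their proof uses only the perfection of the machine at hand, so we take that immediate relaxation as our baseline. Beyond it, they give one imperfect machine on which the conclusion is false. This leaves two questions: on which machines does potential density certify optimality, and how much can be lost on the others?

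Our results are these:

- **The exact hypothesis for greedy optimality.** On-policy perfection and calibration suffice for every machine and are necessary for episodic machines (Theorem 1). They hold for all perfect machines, and for a machine with $2n+5$ states in a POMDP whose perfect machines need $2^n$ (Proposition 1).

- **A loss bound that assumes neither condition.** For a machine that keeps time, the greedy policy loses at most the gain available from shaping plus one term for each condition. The memory term cannot be improved (Theorem 2).

- **The limit of any such characterization.** Recognizing the machines on which the implication holds is coNP-complete in the episodic case and undecidable otherwise (Theorem 3).

Several lines of work are close. Perfect machines preserve optimal policies (Toro Icarte et al. 2019), and approximate information states give robust versions of this fact (Subramanian et al. 2022). Both compare all histories that share a memory state. Aggregation by optimal values permits non-Markov memory but is tied to one reward (Li, Walsh, and Littman 2006; Hutter 2016). The idea that a deterministic player can safely forget its own actions comes from A-loss recall in games (Kaneko and Kline 1995; Kline 2002), and on-policy perfection is a predictive counterpart of it. Berker et al. (2024) bound the multiplicative cost of imperfect recall. To our knowledge, none of this work determines when a potential on an imperfect memory can make one-step choices optimal.

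Section 2 recalls the framework, and Section 3 defines the two conditions. Section 4 states the results, which Section 5 discusses. All proofs are in the appendix.

## 2 Background

### 2.1 POMDPs and Histories

Fix a finite POMDP $\mathcal M$ with states $S$, actions $A$, observations $O$, reward $r$, and discount $\gamma$. We assume $|A|\ge2$ and $0<\gamma<1$, since otherwise greedy play is trivially optimal. Write $J(\pi)$ for the expected discounted return and $J^\star$ for its supremum over observation-history policies.

A *history* is a sequence $h=(o_0,a_0,\dots,o_t)$ of positive probability under the uniform policy. Its length is $|h|=t$. The next-observation law $P(\cdot\mid h,a)$ does not depend on the policy.

### 2.2 Reward Machines

A reward machine $\mathcal T$ has a finite state set $U$ and reads labels $L(o_t,a_t,o_{t+1})$. It starts in $x_0=u_0$, updates its state deterministically, and pays a reward determined by its state and the label. It *encodes* $\mathcal M$ if its expected discounted payment equals $J(\pi)$ for every policy $\pi$.

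The *cell* of a history is $y_t=(o_t,x_t)$, and $Y$ is the finite set of cells of histories. The payment at time $t$ is $f(y_t,a_t,o_{t+1})$ for a *table* $f:Y\times A\times O\to\mathbb R$. The machine is *perfect* if the law of $(o_{t+1},r_t)$ given $(h_t,a_t)$ is a fixed function of $(y_t,a_t)$.

We take $L$ injective, which can be arranged without changing any machine state or payment. Every table is then a legal reward for the machine. Every table is also a reward over state traces, once the current observation is appended to the hidden state. So varying $f$ varies the encoded task while the observation process stays fixed.

Let $V^\pi,Q^\pi,V^\star,Q^\star$ be the value functions of $f$ on histories. The performance difference identity (Kakade and Langford 2002) reads

$$J(\pi)-J(\pi')=\mathbb E^\pi\sum_{t\ge0}\gamma^t\big[Q^{\pi'}(h_t,a_t)-V^{\pi'}(h_t)\big].\tag{1}$$

Taking $\pi'$ optimal from every history gives the *support criterion*: a policy is optimal iff it plays only maximizers of $Q^\star(h,\cdot)$ at each history $h$ that it reaches.

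### 2.3 Reward Sparsity

The following notions are from MPC. The reward is *structurally dense* if an encoder exists and all encoders are perfect. Otherwise it is *structurally sparse*.

The reference kernel $\bar P(\cdot\mid y,a)$ averages $P(\cdot\mid h,a)$ over the histories in $y$, with weights proportional to $\gamma^{|h|}\Pr(h)$ under the uniform policy. Under this kernel, let $\bar f(y,a)$ be the mean payment and $K(y,a)\in\mathbb R^Y$ the law of the next cell. A potential $\phi:Y\to\mathbb R$ (Ng, Harada, and Russell 1999) gives the scores

$$q^\phi(y,a)=\bar f(y,a)+\gamma\langle K(y,a),\phi\rangle-\phi(y).$$

The policy $\pi^\phi$ is uniform on the maximizers of $q^\phi(y,\cdot)$. The *greedy policy* $\pi_{\rm gr}$ is the case $\phi=0$. There are finitely many policies $\pi^\phi$, so we can define the shaping gain

$$G(f)=\max_\phi J(\pi^\phi)-J(\pi_{\rm gr})\ge0.$$

The reward is *potentially dense* with respect to $\mathcal T$ if $G(f)=0$.

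## 3 Soundness & Imperfect Machines

We first name the property to be characterized.

**Definition 1 (Soundness).** A machine is *sound* for the given dynamics if, for every table $f$ with $G(f)=0$, the greedy policy is optimal among all observation-history policies.

A *cell policy* $\rho$ assigns an action distribution to each cell. A *plan* is a deterministic cell policy $\sigma:Y\to A$. The histories that $\sigma$ reaches are its *$\sigma$-histories*, and $Y_\sigma$ is the set of their cells. Two histories are *equivalent* if they lie in the same cell and give the same law of future observations under every action sequence. Equivalent histories have equal $Q^\star$, and equal $Q^\rho$ for every cell policy $\rho$.

**Definition 2 (On-policy perfection).** A machine is *on-policy perfect* if, for every plan $\sigma$, any two $\sigma$-histories in the same cell are equivalent. Its *on-policy imperfection* is

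$$\eta=\sup\ \tfrac12\big\|P(\cdot\mid h,a)-P(\cdot\mid h',a)\big\|_1,$$

taken over plans $\sigma$, pairs of $\sigma$-histories $h,h'$ in the same cell, and actions $a$.

An on-policy perfect cell may therefore predict different futures under different plans.

The second condition concerns what potentials can express. For a plan $\sigma$, put

$$D_\sigma=\{(y,a):y\in Y_\sigma,\ a\ne\sigma(y)\},\qquad \partial F(y,a)=F(y,a)-F(y,\sigma(y)).$$

A *deviation* is a vector $\lambda\ge0$ indexed by $D_\sigma$. Write $|\lambda|$ for its total mass and $\lambda\cdot F=\sum_{D_\sigma}\lambda(y,a)F(y,a)$. A deviation is *balanced* if $\lambda\cdot\partial K=0$. No potential can change the score of a balanced deviation:

$$\lambda\cdot\partial q^\phi=\lambda\cdot\partial\bar f\qquad\text{for every }\phi.\tag{2}$$

For $y\in Y_\sigma$, let $Q^\rho_\sigma(y,a)$ be the average of $Q^\rho(h,a)$ over the $\sigma$-histories in $y$, with weights proportional to $\gamma^{|h|}\Pr^\sigma(h)$.

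**Definition 3 (Calibration).** The *calibration error* $\beta(f)$ is the least $\beta\ge0$ such that

$$\big|\lambda\cdot(\partial Q^\rho_\sigma-\partial\bar f)\big|\le\beta|\lambda|$$

for all plans $\sigma$, balanced deviations $\lambda$ from $\sigma$, and cell policies $\rho$. The machine is *calibrated* if $\beta(f)=0$ for every table $f$.

Calibration says that a score which shaping cannot change is already correct. Like on-policy perfection, it is a property of the dynamics and the machine's transitions alone.

**Definition 4 (Clocked and episodic machines).** A machine is *clocked* with horizon $H\ge1$ if the cell of each history $h$ determines $\min(|h|,H)$. This number is the cell's *layer*. A clocked machine is *episodic* if every cell in layer $H$ is absorbing under all actions.

## 4 Results

### 4.1 Structural Density Is Not Needed

**Theorem 1 (When potential density certifies optimality).** *Let $\mathcal T$ be a machine on a finite discounted POMDP $\mathcal M$.*

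*(a) Suppose $\mathcal T$ encodes $\mathcal M$ with table $f$, is on-policy perfect, and has $\beta(f)=0$. Then some $\pi^\phi$ is optimal among all observation-history policies. Hence the greedy policy is optimal if and only if the reward is potentially dense with respect to $\mathcal T$.*

*(b) Every sound machine has $\eta=0$. An episodic machine is sound if and only if it is on-policy perfect and calibrated.*

MPC shape with the optimal value function on cells. Here that function need not exist, because $V^\star$ can vary within a cell. We instead extract an optimal plan and obtain the potential by linear programming duality. Part (b) shows that, for episodic machines, no weaker reward-independent hypothesis can support the theorem.

**Proposition 1 (The hypotheses are strictly weaker).**

*(i) Every perfect machine is on-policy perfect and calibrated. Thus Theorem 1(a) implies MPC's Theorem 1.*

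*(ii) For each $n\ge4$ there are POMDP dynamics with $O(n^2)$ states that admit a sound episodic machine with $2n+5$ states, while every perfect machine has at least $2^n$ states. Every table on the small machine defines a structurally sparse reward.*

*(iii) MPC's dictation abstraction of TinyReproduce has a perfect encoder but is structurally sparse.*

### 4.2 Imperfection Has a Bounded Price

**Theorem 2 (Greedy loss without either condition).** *Let $\mathcal T$ be any clocked encoder with horizon $H$ whose table $f$ takes values in $[0,R]$ and vanishes on layer $H$. Then*

$$G(f)\ \le\ J^\star-J(\pi_{\rm gr})\ \le\ G(f)+\sum_{t=0}^{H-1}\gamma^t\Big[R\big(1-(1-\eta)^t\big)+2\beta(f)\Big].\tag{3}$$

*For every $H\ge2$, $R>0$, and $\gamma,\eta\in(0,1)$, the upper bound is approached by episodic examples with $G(f)=0$ and $\beta(f)\to0$.*

Any encoder becomes clocked when a step counter is added. If the resulting machine's table does not vanish on layer $H$, then (3) holds for that machine with an extra term $R\gamma^H/(1-\gamma)$, and with $\beta$ computed for the table set to zero on that layer.

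The expression $1-(1-\eta)^t$ also appears in the tight simulation lemma of Lobel and Parr (2024), which evaluates one policy in two nearby models. Here it bounds the loss against the best history-dependent policy, although $\eta$ compares only histories generated by a common plan.

### 4.3 Episodic vs. Recurrent Machines

For the last result, the dynamics and discount are rational, and the machine is given by its transitions on triples $(o,a,o')$.

**Theorem 3 (Deciding soundness).** *Soundness is coNP-complete for episodic machines and undecidable for general machines. Both lower bounds hold with two actions and one machine state.*

The restriction to episodic machines in Theorem 1(b) therefore cannot be removed by choosing another decidable condition.

## 5 Discussion

**Two Ways to Fail.** In MPC's abstraction of MysteryPath, a trap lies on the left or the right with equal probability. Choosing it produces a fall and another attempt, while choosing the other side pays $1$ and ends the task. Their one-state machine is imperfect, but it is on-policy perfect, since under a fixed plan every fall reveals the same side. Its defect is calibration. At the start both actions have the same $K$ and $\bar f$. Yet if the agent goes right after a fall, starting left is worth $(1+\gamma)/2$ and starting right is worth $1/2$, so $\beta(f)\ge\gamma/2$. The machine has enough memory for optimal control, and its potentials cannot select that control.

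**The Dictation Task.** MPC apply their theorem to TinyReproduce through a lemma asserting that its dictation abstraction is structurally dense. Proposition 1(iii) shows that the lemma is false as stated, because an encoder may merge the beginning and the end of the watch phase. Their conclusion survives, since the sequence machine that they use is perfect.

**Limitations.** Necessity concerns all tables on a machine, and an individual reward may behave well on an unsound machine. For non-episodic machines we prove sufficiency and the necessity of $\eta=0$, but no equivalence. We claim sharpness only for the $\eta$ term in (3), and information-state bounds may be smaller for nearly perfect machines. All results concern planning and imply no rate of learning.

## 6 Conclusion

Potential density certifies the greedy policy without structural density, and even without a perfect machine. It is enough that the memory be predictive along each plan and that the one-step reward be correct wherever shaping cannot alter it. For episodic machines these requirements are exact, and their violations bound the greedy policy's loss. For general machines no algorithm recognizes when the certificate is valid.

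## Appendix A. Formal Results and Proofs

We use three standard theorems of the alternative for finitely many affine functions $F_j$ on a finite-dimensional real space (Schrijver 1986, Chapter 7).

- **(F1)** The system $F_j\le0$ is infeasible iff $\sum\nu_jF_j$ is a positive constant for some $\nu\ge0$.
- **(F2)** If that system is feasible and implies an affine inequality $F\le0$, then $F=\sum\nu_jF_j-c$ for some $\nu\ge0$ and $c\ge0$.
- **(F3)** The strict system $F_j<0$ is infeasible iff $\sum\nu_jF_j$ is a nonnegative constant for some nonzero $\nu\ge0$.

Using duality to relate incentives to undetectable deviations is familiar from contract theory (Hermalin and Katz 1991; Rahman 2012).

### A.1 Soundness Is a Property of Shaping

Any table can be made potentially dense by absorbing its best potential. This removes potential density from the definition of soundness.

**Lemma 1.** *A machine is sound iff every table has an optimal policy of the form $\pi^\phi$. On a sound machine, every table has an optimal plan.*

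*Proof.* If some $\pi^\phi$ is optimal and $G(f)=0$, then $\pi_{\rm gr}$ is optimal.

Conversely, assume soundness, fix $f$, and choose $\phi$ maximizing $J(\pi^\phi)$. Put $f'(y,a,o')=f(y,a,o')+\gamma\phi(y')-\phi(y)$, where $y'$ is the next cell and $\phi=0$ outside $Y$. By telescoping, the returns of $f'$ and $f$ differ by a constant independent of the policy. The scores $q^\psi$ of $f'$ are the scores $q^{\phi+\psi}$ of $f$. Hence $G(f')=0$, and the greedy policy of $f'$ is $\pi^\phi$. By soundness it is optimal for $f'$, and therefore for $f$.

Finally, any plan choosing within the supports of an optimal $\pi^\phi$ is optimal by the support criterion. ∎

### A.2 The Conditions on Episodic Machines

Before the last layer, an episodic machine visits each cell at most once. This simplifies both conditions.

**Lemma 2.** *Let the machine be episodic.*

*(i) It is on-policy perfect iff $\eta=0$.*

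*(ii) It is calibrated iff the linear functional*

$$\ell_{\sigma,\lambda}(f)=\lambda\cdot(\partial Q^\sigma_\sigma-\partial\bar f)$$

*is zero for every plan $\sigma$ and every balanced $\lambda$ supported on a single layer $t<H$.*

*Proof.* Both forward implications are immediate from the definitions.

(i) Assume $\eta=0$ and induct backward on the layer, for all plans at once. Histories in the same absorbing cell are equivalent. Let $h,h'$ be $\sigma$-histories in a cell $y$ of layer $t<H$. Their next-observation laws agree for every action $a$. Changing $\sigma(y)$ to $a$ gives a plan that still reaches $h$ and $h'$, since $y$ does not occur earlier. For each possible $o'$, this plan reaches $hao'$ and $h'ao'$, which share a cell. They are equivalent by induction, so $h$ and $h'$ are equivalent.

(ii) Take any $\sigma$, $\rho$, and balanced $\lambda$. On layer $H$ we have $\partial K=0$ and $\partial Q^\rho_\sigma=\partial\bar f$. Distinct earlier layers have disjoint sets of successor cells. So the restriction of $\lambda$ to each layer is balanced, and we may assume that $\lambda$ lies on one layer $t<H$.

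Draw a plan $\tau$ by sampling $\tau(y)\sim\rho(\cdot\mid y)$ independently for each cell. Cells before layer $H$ occur at most once, and the value of an absorbing cell is linear in its action distribution. Thus $Q^\rho=\mathbb E\,Q^\tau$, and we may assume that $\rho$ is a plan.

Let $\sigma'$ follow $\sigma$ through layer $t$ and $\rho$ afterward. On layer $t$ it has the same histories, actions, and balanced deviations as $\sigma$, and $Q^{\sigma'}=Q^\rho$ there. Hence $\lambda\cdot(\partial Q^\rho_\sigma-\partial\bar f)=\ell_{\sigma',\lambda}(f)=0$. ∎

### A.3 Proof of Proposition 1

*Proof.* (i) On a perfect machine, $P(\cdot\mid h,a)=\bar P(\cdot\mid y,a)$ for every $h$ in $y$. All histories in a cell are therefore equivalent, and $V^\rho$ is a function on $Y$. Thus $Q^\rho_\sigma=\bar f+\gamma\langle K,V^\rho\rangle$, and for balanced $\lambda$,

$$\lambda\cdot(\partial Q^\rho_\sigma-\partial\bar f)=\gamma\langle\lambda\cdot\partial K,V^\rho\rangle=0.$$

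(ii) Let $A=\{0,1\}$ and draw a hidden index $i$ uniformly from $\{0,\dots,n-1\}$. The observations at times $0,\dots,n$ are blank. At time $n+1$ the agent sees $i$, and from time $H=n+2$ onward it sees $(i,a_i)$. The hidden state holds only a counter, the index, and one bit.

Consider the machine that stores the time and the latest action, and freezes at time $H$. It is episodic and has $2n+5$ states. Under a plan, each cell before layer $H$ contains at most one history, so $\eta=0$.

Let $(y,a)\in D_\sigma$ lie before layer $H$. Its successor cells record $a$. They also identify $y$ within $Y_\sigma$, since each layer up to $n$ has one cell of $Y_\sigma$ and the cells of layer $n+1$ are distinguished by $i$. So they are not successors of any pair $(z,\sigma(z))$ with $z\in Y_\sigma$, and balance forces $\lambda(y,a)=0$. By Lemma 2 and Theorem 1(a), the machine is sound.

Now suppose some machine is in the same state at time $n$ after two action words that differ in position $i$. Extend both histories by the same action and the observation $i$. They then share a cell but have different, deterministic next observations. A perfect machine must therefore separate all $2^n$ words. Since $2n+5<2^n$, the small machine is an imperfect encoder of each of its tables.

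(iii) In the dictation abstraction, a uniform word $s_0\cdots s_{k-1}$ with $k\ge2$ is shown, so that $o_j=s_j$ for $j<k$. Every later observation is one separate symbol $o_{\rm play}$, and the rewards score a reversed reproduction of the word. The sequence machine starts in $u_0$ and holds $s_0\cdots s_j$ at each time $1\le j<k$. It then tracks the remaining targets until completion or failure. It is a perfect encoder.

Fix a complete word $w$. Every label read in $u_0$ ends in a token, and every label read in the state holding $w$ at time $k-1$ ends in $o_{\rm play}$. We may therefore merge these two states, keeping the transitions and payments of each on its own labels. Payments are unchanged on every trajectory, so the result is an encoder. Its cell $(w_{k-1},u_0)$ contains an initial history, which is followed by a token, and a history of length $k-1$, which is followed by $o_{\rm play}$. This encoder is not perfect. ∎

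### A.4 Proof of Theorem 1

*Proof of (a).*

*Step 1 (an optimal plan).* Order the actions, and let $\pi^\star(h)$ be the first maximizer of $Q^\star(h,\cdot)$. We claim that histories reached by $\pi^\star$ receive the same action whenever they share a cell.

Suppose this holds among those of length less than $t$. Then some plan agrees with $\pi^\star$ on them, and that plan reaches every $\pi^\star$-history of length at most $t$. By on-policy perfection, two such histories in one cell are equivalent, so they have the same first maximizer. The claim follows by induction.

Hence one plan $\sigma$ agrees with $\pi^\star$ on all histories that $\pi^\star$ reaches. At every $\sigma$-history $h$, with cell $y$, we have $Q^\sigma(h,\sigma(y))=V^\star(h)\ge Q^\sigma(h,a)$. Therefore $\partial Q^\sigma_\sigma\le0$ on $D_\sigma$.

*Step 2 (a potential).* For $j\in D_\sigma$, consider the affine function $F_j(\phi)=\partial q^\phi(j)$. A nonnegative combination $\sum\lambda_jF_j$ is constant exactly when $\lambda$ is balanced. By (2) and $\beta(f)=0$, that constant is

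$$\lambda\cdot\partial\bar f=\lambda\cdot\partial Q^\sigma_\sigma\le0.$$

By (F1), the system $F_j\le0$ is feasible. Let $I$ be the set of indices whose constraints are tight at every feasible point. Averaging feasible points gives a feasible $\phi$ at which all other constraints are strict. At each $y\in Y_\sigma$, the support of $\pi^\phi$ is then

$$\{\sigma(y)\}\cup\{a:(y,a)\in I\}.$$

For $i\in I$, (F2) gives $F_i+\sum\nu_jF_j=c$ identically, with $\nu\ge0$ and $c\ge0$. Evaluating at $\phi$ shows that $c=0$ and that $\nu$ vanishes outside $I$. Summing these identities over $i\in I$ produces a balanced $\lambda$ with support exactly $I$ and $\lambda\cdot\partial\bar f=0$. Rescale it so that $|\lambda|<1$ and $\gamma(1+|\lambda|)<1$.

*Step 3 (the forced ties are harmless).* Define a cell policy $\rho$ as follows. On $Y_\sigma$, put $\rho(a\mid y)=\lambda(y,a)$ for $a\ne\sigma(y)$, and give the remaining mass to $\sigma(y)$. Elsewhere put $\rho=\pi^\phi$. The policies $\rho$ and $\pi^\phi$ have the same supports, so by the support criterion it suffices to prove $\rho$ optimal.

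For $y\in Y_\sigma$ and a $\sigma$-history $h$ in $y$, set

$$\Delta(y,a)=V^\star(h)-Q^\rho(h,a)\ge0.$$

On-policy perfection makes this independent of the choice of $h$. Let $M$ be the maximum over $Y_\sigma$ of $\sum_a\rho(a\mid y)\Delta(y,a)=V^\star(h)-V^\rho(h)$. The action $\sigma(y)$ is optimal at $h$ and leads only to $\sigma$-histories, so

$$\Delta(y,\sigma(y))\le\gamma M.$$

Since $\beta(f)=0$, we have $\lambda\cdot\partial Q^\rho_\sigma=\lambda\cdot\partial\bar f=0$. Consequently,

$$\sum_{D_\sigma}\lambda(y,a)\Delta(y,a)=\sum_{D_\sigma}\lambda(y,a)\Delta(y,\sigma(y))\le\gamma|\lambda|M.$$

All terms are nonnegative, so $M\le\gamma M+\gamma|\lambda|M$, which forces $M=0$. Every initial history is a $\sigma$-history. Thus $\rho$ and $\pi^\phi$ are optimal, and $G(f)=J^\star-J(\pi_{\rm gr})$. ∎

*Proof of (b).* By part (a), an on-policy perfect and calibrated machine is sound. Assume now that the machine is sound.

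*Step 1 ($\eta=0$).* Define the occupancy vector

$$v^\pi(y,a,o')=\sum_t\gamma^t\Pr\nolimits^\pi(y_t=y,\ a_t=a,\ o_{t+1}=o').$$

The return of $\pi$ under a table $f$ is $\langle f,v^\pi\rangle$. By Lemma 1, every table has an optimal plan. By separation, every $v^\pi$ is therefore a convex combination of occupancy vectors of plans.

Fix a plan $\sigma$, a cell $y\in Y_\sigma$, and distinct actions $a,b$. Let $\tau$ be $\sigma$ with its action at $y$ set to $a$, and put $z=v^\tau(y,a,\cdot)$. We prove by induction on $|h|$ that $P(\cdot\mid h,a)$ is a multiple of $z$ for every $\sigma$-history $h$ in $y$.

Let $\pi$ follow $\sigma$ outside the cell $y$. Within that cell, let it play $\sigma(y)$ at proper prefixes of $h$, play $a$ at $h$, and play $b$ otherwise. Consider a plan with positive weight in a convex decomposition of $v^\pi$. Occupancies are nonnegative, so this plan agrees with $\sigma$ at every cell other than $y$ that it reaches. If it puts mass on $(y,a)$, it agrees with $\tau$ at every cell that it reaches, and its occupancy is $v^\tau$. Hence $v^\pi(y,a,\cdot)$ is a multiple of $z$.

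On the other hand, $v^\pi(y,a,\cdot)$ is a positive multiple of $P(\cdot\mid h,a)$ plus, when $a=\sigma(y)$, multiples of $P(\cdot\mid h',a)$ for the proper prefixes $h'$ of $h$ in $y$. The latter are multiples of $z$ by induction, so $P(\cdot\mid h,a)$ is too. Probability vectors that are multiples of one vector are equal, and so $\eta=0$.

*Step 2 (calibration).* Let the machine also be episodic. It is on-policy perfect by Step 1 and Lemma 2(i). Suppose it is not calibrated. By Lemma 2(ii) and scaling, there are a plan $\sigma$, a balanced $\lambda$ on a layer $t<H$, and a table $g$ such that

$$|\lambda|=1,\qquad\ell_{\sigma,\lambda}(g)=-1.$$

Write $\alpha_g(h,a)=Q^\sigma(h,a)-V^\sigma(h)$ for the advantage under $g$, and choose $C$ with $|\alpha_g|\le C$. Put $f(y,a,o')=g(y,a,o')+c(y,a)$, where:

- $c(y,\sigma(y))=0$ for every $y$;
- $c(y,a)=-1-\alpha_g(h,a)$ for $(y,a)\in D_\sigma$ in layer $t$, with $h$ any $\sigma$-history in $y$;
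- $c(y,a)=-3C-1$ for all remaining pairs.

The second case is well defined by on-policy perfection. The offset $c$ leaves $V^\sigma$ unchanged and adds equally to $Q^\sigma$ and to the mean payment. Hence $\alpha_f=\alpha_g+c$ and $\ell_{\sigma,\lambda}(f)=-1$.

Under $f$, following $\sigma$ has advantage $0$. A departure from $\sigma$ at a time other than $t$ has advantage at most $-2C-1$. A departure at time $t$ has advantage $-1$ if it is the first departure, and at most $2C$ otherwise. So the discounted sum of advantages is negative on every trajectory containing a departure. By (1), an optimal policy never departs from $\sigma$.

Lemma 1 supplies an optimal $\pi^\phi$ for $f$. It must have $\sigma(y)$ as its only maximizer at each $y\in Y_\sigma$. Using (2),

$$0>\lambda\cdot\partial q^\phi=\lambda\cdot\partial\bar f=\lambda\cdot\partial Q^\sigma_\sigma-\ell_{\sigma,\lambda}(f)=-1+1=0,$$

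a contradiction. ∎

*In words.* On-policy perfection puts an optimal policy within reach of the machine's memory. Calibration lets a potential select that policy, up to ties that cost nothing.

### A.5 Proof of Theorem 2

The two error terms come from separate steps: passing from the optimum to a plan, and passing from a plan to a potential. Both lemmas assume the hypotheses of Theorem 2.

**Lemma 3 (One representative per cell).** *Some plan $\sigma$ satisfies*

$$J(\sigma)\ge J^\star-R\sum_{t<H}\gamma^t\big(1-(1-\eta)^t\big).$$

*Proof.* We choose representative histories $h_y$ layer by layer. Each cell of layer $0$ contains one history, which represents it. At a represented cell $y$ of layer $t<H$, let $\sigma(y)$ maximize $Q^\star(h_y,\cdot)$. The histories $h_y\sigma(y)o'$ are the candidates for layer $t+1$. In each cell that contains a candidate, choose one with the largest $V^\star$ as its representative. Complete $\sigma$ arbitrarily. By construction, every representative is a $\sigma$-history.

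Consider the Markov chain on represented cells that starts from the true initial law and draws its next observation from $P(\cdot\mid h_y,\sigma(y))$. Let $W$ be its value under $f$, with $W=0$ on layer $H$. Writing $y'$ for the next cell, backward induction gives

$$
\begin{aligned}
W(y)&=\sum_{o'}P(o'\mid h_y,\sigma(y))\big[f(y,\sigma(y),o')+\gamma W(y')\big]\\
&\ge\sum_{o'}P(o'\mid h_y,\sigma(y))\big[f(y,\sigma(y),o')+\gamma V^\star(h_y\sigma(y)o')\big]=V^\star(h_y),
\end{aligned}
$$

because $W(y')\ge V^\star(h_{y'})\ge V^\star(h_y\sigma(y)o')$. So the chain earns at least $J^\star$.

Couple this chain step by step with the true process under $\sigma$. Their first transitions have the same law. At a later step, provided they have agreed so far, the true history and the representative are $\sigma$-histories in one cell. Their next observations can then be made equal with probability at least $1-\eta$. Thus the payments at time $t$ agree with probability at least $(1-\eta)^t$, and otherwise differ by at most $R$. ∎

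**Lemma 4 (From a plan to a potential).** *For every plan $\sigma^0$, some $\phi$ satisfies*

$$J(\pi^\phi)\ge J(\sigma^0)-2\beta(f)\sum_{t<H}\gamma^t.$$

*Proof.* Fix $\beta'>\beta(f)$. For $t=0,\dots,H-1$ in turn, we choose $\phi$ on layer $t+1$ and modify the current plan $\sigma=\sigma^t$ on layer $t$. Score differences on layer $t$ depend only on this part of $\phi$. Consider the strict system

$$\partial q^\phi(y,a)-\partial Q^\sigma_\sigma(y,a)-\beta'<0\qquad\text{for }(y,a)\in D_\sigma\text{ in layer }t.\tag{4}$$

If a combination of the left sides with nonzero weights $\lambda\ge0$ is constant, then $\lambda$ is balanced, and the constant is at most $(\beta(f)-\beta')|\lambda|<0$. By (F3), the solutions of (4) form a nonempty open set. Avoiding finitely many hyperplanes, choose a solution for which two actions at a cell of layer $t$ can tie only if their vectors $K$ are equal.

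Let $\sigma^{t+1}$ maximize $q^\phi$ on layer $t$ and agree with $\sigma$ elsewhere. A changed action at a cell of $Y_\sigma$ has $\partial q^\phi\ge0$, so it has $\partial Q^\sigma_\sigma>-\beta'$ by (4). Before layer $H$, the average $Q^\rho_\sigma$ is the conditional expectation of $Q^\rho$ given the cell under $\sigma$. Hence (1) gives $J(\sigma^{t+1})\ge J(\sigma^t)-\gamma^t\beta'$.

Now put $\sigma=\sigma^H$ and $\pi=\pi^\phi$. Suppose $(y,a)\in D_\sigma$ lies before layer $H$ and $\pi(a\mid y)>0$. Then $a$ ties with $\sigma(y)$, so $\partial K(y,a)=0$ and hence $\partial\bar f(y,a)=0$. The unit mass on $(y,a)$ is balanced, which gives $\partial Q^\pi_\sigma(y,a)\ge-\beta(f)$. By (1),

$$J(\pi)-J(\sigma)=\sum_{t<H}\gamma^t\,\mathbb E^\sigma\sum_a\pi(a\mid y_t)\,\partial Q^\pi_\sigma(y_t,a)\ge-\beta(f)\sum_{t<H}\gamma^t.$$

The total loss is at most $(\beta'+\beta(f))\sum_{t<H}\gamma^t$. There are finitely many policies $\pi^\phi$, so we may let $\beta'\downarrow\beta(f)$. ∎

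*Proof of Theorem 2.* We have

$$J^\star-J(\pi_{\rm gr})=G(f)+\big[J^\star-\max_\phi J(\pi^\phi)\big].$$

The bracket is nonnegative, and Lemmas 3 and 4 bound it as in (3). For the extension stated after the theorem, set the table to zero on layer $H$. This changes no $\pi^\phi$ on earlier layers and lowers each return by an amount in $[0,R\gamma^H/(1-\gamma)]$.

For sharpness, let $A=\{1,\dots,n\}$ with $n\ge2$, and let $o_0$ be a uniform cue in $A$. The next observation is *alive*. At times $1\le t<H$, a living agent survives surely if it plays the cue, and with probability $1-\eta$ otherwise. Death is observed and permanent, and the observation freezes at time $H$. The machine only counts steps up to $H$. It pays $R$ at time $t<H$ if $o_{t+1}$ is *alive*. Its on-policy imperfection is exactly $\eta$.

By symmetry, $K$ and $\bar f$ do not depend on the action. Every $\pi^\phi$ is therefore uniform, so $G(f)=0$ and

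$$J^\star-J(\pi_{\rm gr})=R\sum_{t<H}\gamma^t\big(1-(1-\eta+\eta/n)^t\big).$$

Replacing $\sigma(y)$ by $a$ changes $Q^\rho$ only at a living cell in layers $1,\dots,H-1$, and only when the cue is one of these two actions. Given that cell, this event has probability at most $2/(n(1-\eta)^H)$ under $\sigma$. Since $\partial\bar f=0$, we obtain $\beta(f)\le2RH/(n(1-\eta)^H)$. Letting $n\to\infty$ completes the proof. ∎

### A.6 Proof of Theorem 3

Encoding truth assignments as memoryless policies follows Littman (1994), and embedding probabilistic automata in POMDPs follows Madani, Hanks, and Condon (2003). Here the reductions must control all tables at once. Both use one machine state, so cells are observations, and $A=\{0,1\}$.

*Proof.*

*Membership in coNP.* By Theorem 1(b) and Lemma 2, an episodic machine is unsound iff it has one of two witnesses.

The first is a plan, an action, and two histories of length less than $H\le|Y|$ showing that $\eta>0$. Bayesian filtering checks it in polynomial time.

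The second is a plan $\sigma$, a layer $t<H$, and a table $g$ with one entry $1$ and all others $0$, such that some balanced $\lambda$ on that layer has $\ell_{\sigma,\lambda}(g)=\pm1$. Two linear programs check this. Their coefficients are computed in polynomial time from the linear equations for values and occupancies on $S\times O\times U$.

*coNP-hardness.* Take a CNF formula with variables $z_1,\dots,z_n$ and clauses $C_1,\dots,C_m$, where $m\ge1$. Add a variable $z_0$ and the clause $C_0=z_0\vee\neg z_0$. Define dynamics of horizon $2$ as follows.

- The initial observation is uniform on $X_0,\dots,X_n$.
- At $X_i$, action $b$ leads to a uniform element of the set consisting of a private observation $N_{i,b}$ and the clauses satisfied by $z_i=b$. The hidden state retains $b$.
- Each $N_{i,b}$ leads to an absorbing observation $\bot$ under both actions.
- At $C_j$, action $1$ leads to $E_{j+1}$, with indices modulo $m+1$. For $j\ge1$, action $0$ leads to $E_j$. At $C_0$, action $0$ leads to $E_0$ with probability $(1+b)/3$ and otherwise to $E_1$. All $E_j$ are absorbing.

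Only the law at $C_0$ depends on the history, and there a plan fixes $b$. So $\eta=0$. The private observations exclude nonzero balanced deviations on layer $0$. Pairs at the cells $N_{i,b}$ have $\partial K=0$ and contribute nothing to $\ell_{\sigma,\lambda}$.

Let $e_j$ be the unit vector at $E_j$. At $C_j$, the vector $\partial K$ is $\pm(e_{j+1}-e_j)$, multiplied by $1/2$ when $j=0$ because $\bar P(E_0\mid C_0,0)=1/2$. A nontrivial linear relation among these vectors must use all of them.

If the formula is unsatisfiable, every plan misses some $C_j$. Balanced deviations then vanish on the clause cells, so the machine is sound by Lemma 2 and Theorem 1(b).

If the formula is satisfiable, let $\sigma$ play a satisfying assignment on layer $0$ and action $0$ at each clause. The deviation with $\lambda(C_0,1)=2$ and $\lambda(C_j,1)=1$ for $j\ge1$ is balanced. For the indicator table $g$ of $(C_0,0,E_0)$,

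$$\ell_{\sigma,\lambda}(g)=2\Big(\frac12-\frac{1+\sigma(X_0)}3\Big)\ne0.$$

So the machine is sound iff the formula is unsatisfiable.

*Undecidability.* Given a probabilistic finite automaton with rational data, it is undecidable whether some word $w$ has acceptance probability $\operatorname{acc}(w)>1/2$. This result goes back to Nasu and Honda and to Condon and Lipton; see Rote (2024, Theorem 1). The empty word can be checked directly, so assume that its acceptance probability is at most $1/2$.

The process runs in rounds, each starting at an observation *choose*. There, action $i$ leads to an observation $m_i$, from which either action leads to *gate*. At *gate* the agent has two options:

- *Repeat.* It observes a uniform letter, which is fed to a hidden copy of the automaton. Either action then returns it to *choose*.
- *Exit.* It reaches an absorbing *win* or an absorbing *lose*.

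An exit loses if the latest action at *choose* was $0$. It wins with probability $1/2$ if every action at *choose* has been $1$. In the remaining case, which we call a *mixed* exit, it wins iff the hidden automaton is in an accepting state. Given the history, a mixed exit therefore wins with probability $\operatorname{acc}(w)$, where $w$ is the word observed so far.

Suppose $\operatorname{acc}(w)>1/2$ for some $w$, necessarily nonempty. Pay $+1$ on the transition from *gate* to *win*, $-1$ on the transition from *gate* to *lose*, and $0$ otherwise. A plan exits in the first round or never, so it earns at most $0$. Now consider the policy that plays $1$ and exits when the observed word is exactly $w$, and otherwise plays $0$ and repeats. Its return is positive. No plan is optimal, so the machine is unsound by Lemma 1.

Suppose instead that $\operatorname{acc}(w)\le1/2$ for all $w$, and fix any table. Outside *choose* and *gate*, actions affect only the immediate payment. We may restrict attention to policies that maximize this payment, as every $\pi^\phi$ does.

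Discounted to its start, a round with choice $i$ then has mean reward $\kappa_i+\kappa_{\rm rep}$ if it repeats. If it exits with winning probability $p$, its mean reward, including all later payments, is $\kappa_i+\kappa_{\rm ex}+\theta p$. The constants $\kappa_0,\kappa_1,\kappa_{\rm rep},\kappa_{\rm ex},\theta$ do not depend on the history. A repeated round takes four steps, so the best plan earns

$$V=\max\Big\{\frac{\kappa_0+\kappa_{\rm rep}}{1-\gamma^4},\ \frac{\kappa_1+\kappa_{\rm rep}}{1-\gamma^4},\ \kappa_0+\kappa_{\rm ex},\ \kappa_1+\kappa_{\rm ex}+\frac\theta2\Big\}.$$

Define the *surplus* of a round as $\kappa_i+\kappa_{\rm rep}-(1-\gamma^4)V$ if it repeats, and as $\kappa_i+\kappa_{\rm ex}+\theta p-V$ if it exits. By telescoping, $J(\pi)-V$ is the expected discounted sum of surpluses.

By the definition of $V$, only a mixed exit can have a surplus $s>0$. For such an exit, $s\le\theta(p-1/2)$ and $p\le1/2$, so $\theta<0$. It follows that

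$$s\le\kappa_1-\kappa_0+\theta p\le\kappa_1-\kappa_0.$$

A mixed exit is preceded by a repeated round with choice $0$. That round has surplus at most $\kappa_0-\kappa_1\le-s$ and is discounted less. Every trajectory therefore has a nonpositive discounted sum of surpluses, and $J^\star=V$.

Finally, the best plan's choices are realized by a potential. A large difference between $\phi(m_0)$ and $\phi(m_1)$ fixes the action at *choose*, and a large positive or negative value on the letters fixes the action at *gate*. By Lemma 1, the machine is sound.

The machine is thus sound iff no word has acceptance probability above $1/2$, which is undecidable. ∎
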